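# The Exact Bandwidth Limit of a Disturbance Observer under Sensitivity Peak and Noise Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This paper determines how close the disturbance rejection band of a linear, time-invariant, scalar disturbance observer (DOB) can come to its noise band. The sensitivity is bounded by α below a frequency ω₁ and by M everywhere, and the co-sensitivity is bounded by β above ω₂, where α + β < 1 and 1 + β < M. For an exactly modeled, rational, minimum-phase plant, a DOB of finite order meets these bounds if and only if ω₁/ω₂ is below a critical ratio. The ratio is determined by the two endpoint values of the ground state of an explicit Sturm–Liouville equation. No linear time-invariant loop can exceed it, and the unique filter that attains it is irrational and is given explicitly. The remaining eigenfunctions of the same equation give a necessary and sufficient finite matrix test for rational plants with simple right half plane zeros and poles and none on the imaginary axis.*

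## 1. INTRODUCTION

A DOB reconstructs the disturbance acting on a plant from an inverse model and cancels it through a low pass filter Q [1]. The designer wants Q close to one over a wide band, Q small where noise and modeling errors dominate, and a moderate sensitivity peak in between. The basic design question is how wide the first band can be once the other two requirements are fixed.

Sariyildiz and Ohnishi [2] approached this question with the Bode and Poisson integral formulas, in the tradition of [5, 6]. They bounded the sensitivity and co-sensitivity by constants on frequency intervals and obtained bandwidth constraints for several classes of plants. They also reported that these constraints are conservative. An integral formula for ln|S| supplies only a necessary condition, and it sees the noise bound only through its effect on |S|.

Other results treat prescribed filter families. Robust stability is characterized for sufficiently fast filters in [3], and the time constant of a given filter is optimized globally in [4]. Over all filters, bandwise bounds on the sensitivity alone lead to Nevanlinna–Pick interpolation [7]. When the co-sensitivity is bounded too, the response must lie in discs with different centers. This is a Nehari problem, whose solvability is expressed by the norm of an infinite-dimensional operator and can be examined numerically [8–10]. To the author's knowledge, neither its threshold nor its extremal filter has been found explicitly for the standard three-band specification.

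This paper finds both. Theorem 1 gives the exact limit for minimum-phase plants, over filters of all orders. Theorem 2 gives an exact test for rational plants with simple right half plane (RHP) zeros and poles and none on the imaginary axis. It makes exact the specification treated in Theorem 3 of [2]. The achievability statements assume an exact model without time delay. The upper limit of Theorem 1 needs no assumption on the plant.

The idea of diagonalizing an integral operator by a differential equation is due to Slepian and Pollak [11], and was used for the Hilbert transform between two intervals by Katsevich [12]. The integral transform used below is an Euler symmetry of Heun's equation [13]. The reproducing kernel and interpolation tools come from [14–16]. The new step is to show that one Heun equation diagonalizes the three-band feedback problem, and that the endpoint values of its eigenfunctions are the critical levels.

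Section 2 states the design problem. Section 3 derives the exact constraints. Section 4 gives design examples, and Section 5 concludes.

## 2. DISTURBANCE OBSERVER

Let $G_n$ be a proper real rational plant, $Q$ the filter of the DOB, and $C$ the outer-loop controller. If the model is exact, the sensitivity and co-sensitivity at the plant input are

$$S=\frac{1-Q}{1+G_nC},\qquad T=1-S. \tag{1}$$

Fix an integer $r\ge1$ that is not smaller than the relative degree of $G_n$.

*Minimum-phase plant:* The inner loop is considered, so $C=0$, $S=1-Q$ and $T=Q$. Any stable real rational $Q$ of relative degree at least $r$ may be used.

*Plant with RHP zeros or poles:* Let $s_1,\dots,s_N$ be the RHP zeros and poles. They are assumed to be simple, and no zero or pole lies on the imaginary axis. Internal stability is equivalent to the stability of $S$ together with [18]

$$S(s_l)=\sigma_l,\qquad \sigma_l=1\text{ at a zero},\quad \sigma_l=0\text{ at a pole}. \tag{2}$$

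For a stable plant, each such $S$ is realized by the inner loop with $Q=1-S$. For an unstable plant, $C$ is part of the design.

A *finite-order design* is a stable real rational $S$ that satisfies (2) and for which $T$ has relative degree at least $r$. The minimum-phase case corresponds to $N=0$. The specification is

$$|S(j\omega)|\le\alpha\ \ (|\omega|\le\omega_1),\qquad |S(j\omega)|\le M\ \ (\text{all }\omega),\qquad |T(j\omega)|\le\beta\ \ (|\omega|\ge\omega_2). \tag{3}$$

For $S\in H^\infty$ it is understood almost everywhere. Throughout the paper,

$$\alpha,\beta>0,\qquad \alpha+\beta<1,\qquad 1+\beta<M,\qquad k=\omega_1/\omega_2\in(0,1). \tag{4}$$

Thus the low and high frequency bounds describe disjoint discs inside the disc $|S|<M$.

*Normal form:* Put

$$\theta_\pm=\operatorname{artanh}\frac{1\pm\beta}{M},\qquad q=\tanh\frac{\theta_++\theta_-}{2},\qquad \rho=\tanh\frac{\theta_+-\theta_-}{2}, \tag{5}$$

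$$\nu_1=\frac1\pi\ln\frac M\alpha,\qquad \nu_2=\frac1\pi\ln\frac1\rho,\qquad \eta=\frac{\rho^2}{1-\rho^2},\qquad \gamma=\sqrt{\eta(1-q^2)}. \tag{6}$$

For $F=S/M$, the bound $|T|\le\beta$ reads $|F-q|\le\rho|1-qF|$. Since $|1-qF|^2=|F-q|^2+(1-q^2)(1-|F|^2)$, this is the same as $|F-q|^2\le\gamma^2(1-|F|^2)$.

The variable $z=js/\omega_2$ maps the RHP onto the upper half plane $\mathbb C_+$. The rejection band becomes $[-k,k]$ and the noise band becomes $E=\{y\in\mathbb R:|y|\ge1\}$. Write $\kappa=j\nu_1$ and $\mu=j\nu_2$, and define, with principal branches,

$$w_1(z)=\Big(\frac{z-k}{z+k}\Big)^{\kappa},\qquad w_2(z)=\Big(\frac{1+z}{1-z}\Big)^{\mu}. \tag{7}$$

The function $w_1$ is invertible in $H^\infty(\mathbb C_+)$. Its modulus is $\alpha/M$ on $(-k,k)$ and one on the rest of the real line. With $S=Mw_1f$, the conditions (3) and (2) therefore become

$$f\in H^\infty(\mathbb C_+),\qquad \|f\|_\infty\le1,\qquad |f-q\bar w_1|^2\le\gamma^2(1-|f|^2)\ \text{ on }E, \tag{8}$$

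$$f(z_l)=f_l,\qquad z_l=\frac{js_l}{\omega_2},\qquad f_l=\frac{\sigma_l}{Mw_1(z_l)}. \tag{9}$$

## 3. EXACT BANDWIDTH CONSTRAINTS OF DISTURBANCE OBSERVER

In Lemmas 1–4, the parameters $\nu_1,\nu_2>0$ and $k,q\in(0,1)$ are arbitrary, and $\rho=e^{-\pi\nu_2}$.

### 3.1. The Bandwidth Equation

Consider the eigenvalue problem

$$-(P\varphi')'+V\varphi=\lambda\varphi\quad\text{on }(-1,1),\qquad \varphi\text{ bounded}, \tag{10}$$

$$P(t)=(1-t^2)(1-k^2t^2),\qquad V(t)=(1-k^2)\,\frac{2\nu_1\nu_2kt+(\nu_1^2+\nu_2^2)k^2t^2}{1-k^2t^2}-2k^2t^2. \tag{11}$$

Both endpoints are regular singular points with exponents $0,0$, as in Legendre's equation. The following standard facts are used [17]. The eigenvalues $\lambda_0<\lambda_1<\cdots$ are simple. The real normalized eigenfunctions $\varphi_n$ form an orthonormal basis of $L^2(-1,1)$, are analytic on $[-1,1]$, and do not vanish at $\pm1$. The ground state $\varphi_0$ is positive. Since $\lambda_0$ is simple, $\varphi_0$ depends analytically, uniformly on $[-1,1]$, on the coefficients $k$, $k\nu_1\nu_2$ and $k^2(\nu_1^2+\nu_2^2)$, including at $k=0$.

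Define

$$q_n=\frac{\varphi_n(1)}{\varphi_n(-1)},\qquad B(t)=(1-kt)^{(\mu+\kappa)/2}(1+kt)^{(\mu-\kappa)/2}, \tag{12}$$

$$I_n(z)=\int_{-1}^1\frac{B(t)\varphi_n(t)}{(1-zt)^{1+\mu}}\,dt,\qquad \Phi_n^\pm(z)=\sqrt{\frac{\nu_2}{2\pi}}\,(1+z)^\mu I_n(\pm z). \tag{13}$$

Note that $|B|=1$. The functions in (13) are analytic in $\mathbb C\setminus E$. They are not identically zero, because the Taylor coefficients of $I_n$ are nonzero multiples of the moments of $B\varphi_n$.

*Lemma 1:* Let $u_n(z)=w_1(z)^{-1/2}(1-z^2)^{\mu/2}I_n(z)$ and $R(z)=(k^2-z^2)(1-z^2)$. Then $u_n(z)$ and $u_n(-z)$ are independent solutions of

$$Lu:=(Ru')'+\Big[2z^2+(1-k^2)\Big(\frac{\nu_1^2k^2}{k^2-z^2}-\frac{\nu_2^2z^2}{1-z^2}\Big)\Big]u=-\lambda_nu. \tag{14}$$

Moreover, $\Phi_n^+-q_nw_1\Phi_n^-$ has no jump across $E$. ∎

*Proof:* Put $m=1+\mu$ and $X=w_1^{-1/2}(1-z^2)^{\mu/2}$. Let $L_z=X^{-1}LX$ and $L_t=B^{-1}(\partial_tP\partial_t-V)B$. The logarithmic derivatives are

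$$\frac{X'}X=\frac{\kappa k}{k^2-z^2}-\frac{\mu z}{1-z^2},\qquad \frac{B'}B=-\frac{k(\kappa+\mu kt)}{1-k^2t^2}.$$

On substitution all poles cancel, and

$$\begin{aligned}
L_zz^p&=k^2p(p-1)z^{p-2}+2\kappa kp\,z^{p-1}+d_pz^p-2\kappa k(p+m)z^{p+1}+(p+m)(p+m+1)z^{p+2},\\
L_tt^p&=p(p-1)t^{p-2}-2\kappa kp\,t^{p-1}+d_pt^p+2\kappa k(p+m)t^{p+1}+k^2(p+m)(p+m+1)t^{p+2},
\end{aligned} \tag{15}$$

where $d_p=-(1+k^2)p(p+1)-k^2\mu(2p+1)+k^2\kappa^2$.

The series $(1-zt)^{-m}=\sum c_pz^pt^p$ satisfies $(p+1)c_{p+1}=(p+m)c_p$. Comparing coefficients in (15) gives $L_z(1-zt)^{-m}=L_t(1-zt)^{-m}$. Multiply this by $XB\varphi_n$ and integrate by parts in $t$. There are no boundary terms, since $P(\pm1)=0$, and (14) follows.

The coefficients of (14) are real and even, so $u_n(-z)$ and $\overline{u_n(-\bar z)}$ are also solutions. The exponents are $\pm\kappa/2$ at $z=k$ and $\pm\mu/2$ at $z=1$. At $z=k$, the solutions $u_n(z)$ and $\overline{u_n(-\bar z)}$ belong to the exponent $-\kappa/2$, while $u_n(-z)$ belongs to $\kappa/2$. This proves independence. It also gives $\overline{u_n(-\bar z)}=c\,u_n(z)$ for a constant $c\ne0$.

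Let $\psi=B\varphi_n$. Integration by parts in (13) shows that, as $z\uparrow1$,

$$I_n(\pm z)=\mu^{-1}\psi(\pm1)(1-z)^{-\mu}+\text{const}_\pm+o(1). \tag{16}$$

Since $B(1)/B(-1)=w_1(1)$, we have $\psi(1)=q_nw_1(1)\psi(-1)$. The oscillating terms of (16) thus cancel in

$$D:=\Phi_n^+-q_nw_1\Phi_n^-=\sqrt{\frac{\nu_2}{2\pi}}\;w_1^{1/2}w_2^{1/2}\,\big[u_n(z)-q_nu_n(-z)\big],$$

and $D$ has a limit as $z\uparrow1$.

By (14), near $z=1$ the function $D$ is a linear combination of an analytic function and of $(1-z)^{-\mu}$ times a nonvanishing analytic function. The second has no limit, so it is absent. Hence $D$ is analytic at $1$. Since $\overline{D(-\bar z)}=cD(z)$, it is analytic at $-1$ too. By (14), its jump is real analytic on each open half line of $E$, so the jump vanishes identically. ∎

Let $H^2=H^2(\mathbb C_+)$, with reproducing kernel $h_\zeta(z)=j/(2\pi(z-\bar\zeta))$. For $x\in L^2(E)$ put

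$$\mathcal Cx(z)=\frac1{2\pi j}\int_E\frac{x(y)\,dy}{y-z},\qquad Ax=(\mathcal Cx)_+\big|_E+\eta x, \tag{17}$$

where the subscripts $\pm$ denote boundary values from above and below. The jump of $\mathcal Cx$ is $x$, and in $\mathbb C_+$ it is the orthogonal projection of $x$ onto $H^2$. Thus $\langle Ax,x\rangle=\|\mathcal Cx\|_{H^2}^2+\eta\|x\|^2$ defines an equivalent norm on $L^2(E)$.

*Lemma 2:* There are orthonormal bases $\{x_n^+\}$ and $\{x_n^-\}$ of $L^2(E)$, for the inner product $\langle A\cdot,\cdot\rangle$, such that

$$\mathcal Cx_n^\pm=\Phi_n^\pm,\qquad x_n^+=q_nw_1x_n^-. \tag{18}$$

∎

*Proof:* Give the space $\mathcal H=\{\mathcal Cx\}$ the norm $\langle Ax,x\rangle^{1/2}$. For $\zeta\in\mathbb C_+$, consider the de Branges–Rovnyak kernel [14]

$$K_\zeta(z)=\big(1-\overline{w_2(\zeta)}\,w_2(z)\big)h_\zeta(z).$$

The singularity at $\bar\zeta$ is removable, so $K_\zeta$ is analytic, bounded and $O(1/z)$ in $\mathbb C\setminus E$. Hence $K_\zeta=\mathcal Cx_\zeta$, where $x_\zeta$ is its jump. On $E$ we have $(w_2)_+=\rho^2(w_2)_-$, and $(1+\eta)\rho^2=\eta$. Therefore

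$$Ax_\zeta=(1+\eta)(K_\zeta)_+-\eta(K_\zeta)_-=h_\zeta .$$

It follows that $\langle Ax,x_\zeta\rangle=\mathcal Cx(\zeta)$, so $K_\zeta$ is the reproducing kernel of $\mathcal H$.

The map

$$\mathcal U\psi(z)=\sqrt{\frac{\nu_2}{2\pi}}\,(1+z)^\mu\int_{-1}^1\psi(t)(1-zt)^{-1-\mu}dt$$

is injective on $L^2(-1,1)$ by the moment argument above. Its range, with the norm of $\psi$, has the reproducing kernel

$$\frac{\nu_2}{2\pi}\,\frac{(1+z)^\mu}{(1+\bar\zeta)^\mu}\int_{-1}^1(1-zt)^{-1-\mu}(1-\bar\zeta t)^{-1+\mu}dt=K_\zeta(z).$$

Here the integrand has the primitive $(1-\bar\zeta t)^\mu(1-zt)^{-\mu}/(\mu(z-\bar\zeta))$. Hence $\mathcal U$ is unitary onto $\mathcal H$.

It maps the orthonormal bases $\{B\varphi_n\}$ and $\{(B\varphi_n)(-t)\}$ to $\{\Phi_n^+\}$ and $\{\Phi_n^-\}$. The second relation in (18) follows by taking jumps in Lemma 1. ∎

The next lemma is a Pick criterion with a boundary constraint, of the kind studied in [15]. For $x\in L^2(E)$ and $\xi\in\mathbb C^N$, define $a,b\in H^2$ and a Hermitian form by

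$$a=\mathcal Cx+\sum_l\xi_lh_{z_l},\qquad b=q\,\mathcal C(w_1x)+\sum_l\xi_l\bar f_lh_{z_l},\qquad \Pi(x,\xi)=\|a\|^2+\gamma^2\|x\|^2-\|b\|^2. \tag{19}$$

*Lemma 3:* The problem (8), (9) has a solution if and only if $\Pi\ge0$. If, in addition, $\Pi(x,\xi)=0$ for some $(x,\xi)\neq0$, then the only solution is $f=a/b$. In that case $|f|=1$ on $\mathbb R\setminus E$, and the last inequality of (8) is an equality. ∎

*Proof:* Let $f$ be a solution and put $v=(q\bar w_1-f)/\gamma$ on $E$. By (8), $\Lambda g=(fg,vg)$ is a contraction from $H^2$ to $H^2\oplus L^2(E)$. By (9),

$$\langle g,b\rangle=\langle fg,a\rangle+\langle vg,\gamma x\rangle\qquad(g\in H^2). \tag{20}$$

Thus $b=\Lambda^*(a,\gamma x)$, which gives $\Pi\ge0$.

If $\Pi(x,\xi)=0$ and $(x,\xi)\ne0$, then $\|b\|=\|(a,\gamma x)\|>0$. For a contraction this forces $\Lambda b=(a,\gamma x)$. Hence $fb=a$ and $\|\Lambda b\|=\|b\|$. Since $b\ne0$ almost everywhere, the stated equalities follow.

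For the converse we use the commutant lifting theorem [16] in the following form. If $W_1,W_2$ are isometries and $Y$ is a contraction on a closed $W_1^*$-invariant subspace with $YW_1^*=W_2^*Y$, then $Y$ extends to a contraction on the whole space with the same relation.

Let $W_1$ and $W_2$ be multiplication by $\vartheta=(z-j)/(z+j)$ on $H^2\oplus L^2(E)$ and on $H^2$. If $\Pi\ge0$, then $Y(a,\gamma x)=b$ defines a contraction on the closure of the set of pairs $(a,\gamma x)$. The adjoints act on $(a,\gamma x)$ and on $b$ through the same substitution $x\mapsto\bar\vartheta x$, $\xi_l\mapsto\overline{\vartheta(z_l)}\xi_l$. So the theorem applies.

The adjoint of the extension intertwines multiplication by $\vartheta$. It therefore has the form $g\mapsto(fg,vg)$, where $f\in H^\infty$, $\|f\|_\infty\le1$, and $|f|^2+|v|^2\le1$ on $E$. The identity (20) holds for all $(x,\xi)$. It gives $f(z_l)=f_l$ and $\gamma v=q\bar w_1-f$, so $f$ solves (8), (9). ∎

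Expand $x=\sum t_nx_n^-$. By Lemma 2, the form is diagonal when $\xi=0$:

$$\Pi(x,0)=\langle Ax,x\rangle-q^2\langle Aw_1x,w_1x\rangle=\sum_n\Big(1-\frac{q^2}{q_n^2}\Big)|t_n|^2. \tag{21}$$

It remains to find the smallest $|q_n|$.

*Lemma 4:* We have $0<q_0<1$, and $q_0<|q_n|$ for all $n\ge1$. As $k\to0$ with $\nu_1,\nu_2$ fixed, $\ln(1/q_0)\sim2\nu_1\nu_2k$. ∎

*Proof:* Put $\chi(t)=\varphi_0(t)\varphi_0(-t)$. Integrating the Wronskian identity for $\varphi_0(t)$ and $\varphi_0(-t)$ gives

$$\ln\frac1{q_0}=\int_0^1\frac1{P(t)\chi(t)}\int_t^1\big(V(\tau)-V(-\tau)\big)\chi(\tau)\,d\tau\,dt. \tag{22}$$

Here $V(\tau)-V(-\tau)=4(1-k^2)\nu_1\nu_2k\tau/(1-k^2\tau^2)>0$, so $q_0<1$. As $k\to0$, $\chi$ tends uniformly to a constant, which gives the asymptotic formula.

Let $Z=\bar w_1Aw_1-A$. By Lemma 2, the numbers $q_n^{-2}-1$ are the eigenvalues of $A^{-1/2}ZA^{-1/2}$, counted with multiplicity. The operator $A$ does not depend on $k$. Under the unitary substitution $x(y)\mapsto x(1/t)/t$, the operator $Z$ acts on $L^2(-1,1)$ with the smooth kernel

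$$\frac{\exp\big(2j\nu_1(\operatorname{artanh}kt-\operatorname{artanh}kt')\big)-1}{2\pi j\,(t-t')}=\frac{\nu_1k}{\pi}+O(k^2). \tag{23}$$

So $A^{-1/2}ZA^{-1/2}$ is compact and norm continuous in $k$. Its first two min–max values $\delta_1\ge\delta_2$ are continuous, and $\delta_1>0$. The leading term of (23) has rank one, so $\delta_2=O(k^2)$.

We claim that $\delta_1>\delta_2$ for every $k$. Take $N=0$ and $q=\min_n|q_n|$. By (21) and Lemma 3, the problem (8) has a solution $f$. Each minimizing index $n$ has $\Pi(x_n^-,0)=0$, and hence

$$w_1f=\pm w_1\Phi_n^-/\Phi_n^+=\pm u_n(-z)/u_n(z).$$

By (14), the derivative of this quotient is a nonzero constant divided by $Ru_n^2$. Two minimizing indices would therefore give proportional functions $u_n$, and so proportional functions $\Phi_n^+$. This contradicts Lemma 2, and the claim follows.

The continuous function $q_0^{-2}-1$ is always an eigenvalue. The sets of $k$ on which it equals $\delta_1$ and on which it is at most $\delta_2$ are closed and disjoint, and they cover $(0,1)$. The first contains all small $k$, because $q_0^{-2}-1\sim4\nu_1\nu_2k$. Hence it is the whole interval. ∎

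*Lemma 5:* Under (4), suppose that $\Pi(x,\xi)\ge c(\|x\|^2+|\xi|^2)$ for some $c>0$. Then a finite-order design with $T(0)=1$ satisfies (3). If instead $\Pi(x,\xi)\le0$ for some $(x,\xi)\ne0$, no finite-order design satisfies (3). ∎

*Proof:* In the second case, Lemma 3 shows that any solution has $|S|=\alpha$ below $\omega_1$ and $|S|=M$ between $\omega_1$ and $\omega_2$. Such a function is not rational.

In the first case, note that $\Pi$ depends norm continuously on $\alpha,\beta,M,\omega_1,\omega_2$. It stays positive when $\alpha,\beta,M,\omega_2$ are slightly decreased and $\omega_1$ is slightly increased. Lemma 3 gives an $S\in H^\infty$ that satisfies (2) and this tighter specification. Averaging $S(s)$ with $\overline{S(\bar s)}$ makes it real on the real axis.

Take the Fejér means of its Taylor series in $(1-s)/(1+s)$. They are stable and real rational, and they converge at each $s_l$. The constraints are convex and the Fejér kernel concentrates, so the means of high degree satisfy (3) with a fixed margin.

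Next multiply $S$ by $s/(s+\varepsilon)$. This does not increase $|S|$, and the change is uniformly small for $|\omega|\ge\omega_2$. Then divide the resulting $T$ by $(1+\varepsilon s)^r$. This does not increase $|T|$, and the change is uniformly small for $|\omega|\le\omega_2$. Above $\omega_2$, the peak bound follows from $1+\beta<M$.

The errors in (2) can thus be made arbitrarily small while a fixed margin is kept. They are removed by adding $s\,p(s)/(1+s)^{N+r}$, where $p$ is a small real polynomial of degree less than $N$. ∎

### 3.2. Minimum-phase Plant

*Theorem 1:* Assume (4), and define $q,\nu_1,\nu_2$ by (5) and (6). The endpoint ratio $q_0(k)$ of the ground state of (10) is continuous and strictly decreasing in $k$. The equation

$$\boxed{\ \frac{\varphi_0(1)}{\varphi_0(-1)}=q\ } \tag{24}$$

has exactly one root $k^*\in(0,1)$, and the following statements hold.

(a) If $\omega_1/\omega_2>k^*$, no $S\in H^\infty$ satisfies (3).

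(b) If $\omega_1/\omega_2=k^*$, exactly one $S\in H^\infty$ satisfies (3). It is $S=1-Q^*$, where

$$Q^*(s)=1-M\exp\Big(-2\nu_1\arctan\frac{\omega_1}{s}\Big)\,\frac{I_0(-js/\omega_2)}{I_0(js/\omega_2)}. \tag{25}$$

It has $|S|=\alpha$, $|S|=M$ and $|T|=\beta$ in the three successive bands, so it is irrational.

(c) If $\omega_1/\omega_2<k^*$, then for every $r$ there is a stable real rational $Q$, with $Q(0)=1$ and relative degree at least $r$, such that $S=1-Q$ satisfies (3). ∎

*Proof:* By (21) and Lemmas 3 and 4, the problem (8) is solvable if and only if $q\le q_0(k)$. When $q=q_0(k)$, we have $\Pi(x_0^-,0)=0$, so the only solution is $f=\Phi_0^-/\Phi_0^+$.

Let $k<k'$, and let $F=w_1f$ be the solution for $k'$ at the level $q_0(k')$. It also satisfies the constraints for the narrower band $[-k,k]$, so $q_0(k')\le q_0(k)$. Equality would force $|F|=1$ on $(k,k')$ by Lemma 3, whereas $|F|\le\alpha/M$ there. Thus $q_0$ is strictly decreasing. By Lemma 4, it tends to one as $k\to0$.

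Suppose that $q_0(k)\ge q$ for all $k<1$. A weak-* limit of solutions as $k\to1$ is then a function $S\in H^\infty$ with $|S|\le\alpha$ off $E$ and $|1-S|\le\beta$ on $E$. These two discs are disjoint. By Runge's theorem, there are polynomials that converge uniformly to zero on the first and to one on the second. Composing them with $S$ puts the indicator function of $E$ in $H^\infty$, which is impossible. Hence $k^*$ exists and is unique.

Statements (a) and (b) follow, since $w_1=\exp(-2\nu_1\arctan(\omega_1/s))$. If $k<k^*$, then (21) is at least $(1-q^2/q_0^2)\,\eta\|x\|^2$, and Lemma 5 gives (c). ∎

Statement (a) uses only the stability of $S$. It therefore also applies to loops with time delay or model mismatch, and to controllers that have no DOB structure. Statement (c) shows that the required relative degree does not lower the limit when the numerator and the order of the filter are free.

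*Corollary 1:* Fix $M>1$. There is exactly one $c_M>0$ for which the bounded ground state of $-((1-t^2)\varphi')'+2c_Mt\varphi=\lambda\varphi$ has $\varphi(-1)/\varphi(1)=M$. As $\alpha$ and $\beta$ both tend to zero,

$$k^*\sim\frac{\pi^2c_M}{\ln(1/\alpha)\,\ln(1/\beta)}. \tag{26}$$

∎

*Proof:* Let $\ell(c)$ be the ratio $\varphi(-1)/\varphi(1)$ for the potential $2ct$. Put $k=c/(\nu_1\nu_2)$ and let $\nu_1,\nu_2\to\infty$. Then $k\to0$ and $k^2(\nu_1^2+\nu_2^2)\to0$, so $1/q_0\to\ell(c)$. By Theorem 1, $\ell$ is nondecreasing. It is also analytic, and $\ell(0)=1$.

For $c>0$, the function $(1-t^2)\varphi'$ vanishes at both ends, and its derivative changes sign once, from negative to positive. Hence $\varphi$ decreases. The identity (22) for this equation then gives $\ln\ell\ge2c/\ell^2$. Thus $\ell$ is unbounded, and by analyticity it is strictly increasing.

As $\alpha,\beta\to0$, we have $q\to1/M$, $\pi\nu_1\sim\ln(1/\alpha)$ and $\pi\nu_2\sim\ln(1/\beta)$. Monotonicity gives $k^*\nu_1\nu_2\to c_M$. ∎

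### 3.3. Plant with RHP Zero(s) and Pole(s)

*Theorem 2:* Assume (4). Let the plant be proper and real rational, with simple RHP zeros and poles and none on the imaginary axis. A finite-order design satisfies (3) if and only if $\omega_1/\omega_2<k^*$ and the $N\times N$ matrix

$$\Gamma_{lm}=\frac{j\,(1-f_l\bar f_m)}{2\pi(z_l-\bar z_m)}-\sum_{n=0}^\infty\frac{e_{nl}\,\bar e_{nm}}{q_n^2-q^2},\qquad e_{nl}=q_n\Phi_n^-(z_l)-qf_l\Phi_n^+(z_l), \tag{27}$$

is positive definite. Here $z_l$ and $f_l$ are given by (9). ∎

*Proof:* The condition $k<k^*$ is necessary by Theorem 1, so assume it. Then $|q_n|\ge q_0>q$. By Lemma 2, $\sum_n|\Phi_n^\pm(z_l)|^2=K_{z_l}(z_l)$, so the series in (27) converges absolutely.

For $x=\sum t_nx_n^-$, the relations (18) give $\mathcal Cx=\sum t_n\Phi_n^-$ and $\mathcal C(w_1x)=\sum(t_n/q_n)\Phi_n^+$. Substituting into (19) and completing the square in each $t_n$ yields

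$$\Pi(x,\xi)=\sum_n\Big(1-\frac{q^2}{q_n^2}\Big)\bigg|t_n+\frac{q_n}{q_n^2-q^2}\sum_l\xi_l\bar e_{nl}\bigg|^2+\sum_{l,m}\bar\xi_l\Gamma_{lm}\xi_m. \tag{28}$$

If $\Gamma$ is positive definite, $\Pi$ satisfies the first hypothesis of Lemma 5. Otherwise, choose $\xi\ne0$ that makes the last sum nonpositive, and choose $t_n$ so that every square vanishes. The second hypothesis of Lemma 5 then holds. ∎

The specification becomes weaker when $\omega_1$ decreases or $\omega_2$ increases. Theorem 2 therefore gives the exact upper bound on $\omega_1$ for each $\omega_2$, and the exact lower bound on $\omega_2$ for each $\omega_1$. Table 1 collects the constraints.

Table 1: Necessary and sufficient conditions for a finite-order design

| Plant | Condition |
|---|---|
| Minimum-phase (inner loop) | $k<k^*$ |
| Stable, one RHP zero $s_1$ | $k<k^*$ and $\displaystyle\sum_n\frac{\lvert e_{n1}\rvert^2}{q_n^2-q^2}<\frac{(1-f_1^2)\,\omega_2}{4\pi s_1}$ |
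| One RHP pole $s_1$, no RHP zero | $k<k^*$ and $\displaystyle\sum_n\frac{q_n^2\lvert\Phi_n^-(z_1)\rvert^2}{q_n^2-q^2}<\frac{\omega_2}{4\pi s_1}$ |
| Several simple RHP zeros and poles | $k<k^*$ and $\Gamma$ positive definite |

## 4. DESIGN EXAMPLES

### 4.1. Minimum-phase Plant

The root of (24) can be estimated by hand. The function $y=-\varphi_0'/\varphi_0$ satisfies $(Py)'=Py^2-V+\lambda_0$. Put $p=\nu_1\nu_2$ and $d=p^2+\nu_1^2+\nu_2^2-2$. Solving in powers of $k$ gives

$$y=pk+\frac{d}{3}\,t\,k^2+p\Big[t^2-\frac{d+3}{6}(1-t^2)\Big]k^3+\cdots.$$

The even powers of $k$ have odd coefficients in $t$. Integration over $(-1,1)$ therefore gives

$$\ln\frac1{q_0}=2\nu_1\nu_2k\Big(1-\frac d9k^2+O(k^4)\Big). \tag{29}$$

To first order, $k^*\approx\ln(1/q)/(2\nu_1\nu_2)$. For comparison, the first order filter $Q=g/(s+g)$ reaches $\omega_1/\omega_2=\alpha\beta/\sqrt{(1-\alpha^2)(1-\beta^2)}$. The values of $k^*$ in Table 2 come from the two displayed terms of (29). They are approximations and are not used in any proof.

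Table 2: Bandwidth ratios

| $\alpha$ | $\beta$ | $M$ | $q$ | $\nu_1$ | $\nu_2$ | $k^*$ | First order DOB |
|---|---|---|---|---|---|---|---|
| 0.1 | 0.1 | $\sqrt2$ | 0.714 | 0.843 | 0.619 | 0.32 | 0.010 |
| 0.1 | 0.1 | 2 | 0.502 | 0.954 | 0.862 | 0.42 | 0.010 |
| 0.01 | 0.01 | 2 | 0.500 | 1.687 | 1.595 | 0.13 | 0.0001 |

### 4.2. Comments on the Integral Bounds

Consider a stable plant with one RHP zero $s_1$, and put $\vartheta_i=\arctan(\omega_i/s_1)$. The Poisson argument of [2] replaces $|T|\le\beta$ by $|S|\le1+\beta$ and gives the necessary condition

$$\vartheta_1\ln\alpha+(\vartheta_2-\vartheta_1)\ln M+\Big(\frac\pi2-\vartheta_2\Big)\ln(1+\beta)\ge0. \tag{30}$$

For any fixed specification, (30) holds once $s_1$ is large enough. Theorem 1 nevertheless excludes every ratio above $k^*$, and by (26) $k^*$ can be arbitrarily small. The bandwidth allowed by (30) can thus exceed the true limit by an arbitrarily large factor, even though both use the same sectionally constant bounds. The replacement discards the requirement that $S$ be close to one, in phase as well as in magnitude, throughout the noise band.

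## 5. CONCLUSION

The trade-off between disturbance rejection, noise attenuation and sensitivity peak has been solved exactly for the specification (3) under the assumption (4). For a minimum-phase plant, the bandwidth limit is the root of (24), and the extremal filter is (25). For rational plants with simple RHP zeros and poles and none on the imaginary axis, the matrix (27) decides feasibility.

Filters of finite order approach the limit but do not attain it, and no bound on the required order is claimed. With time delay or an uncertain plant, $k^*$ remains an upper limit, but it need not be achievable.
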